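# Guided Diffusion as a Constrained Optimizer: A Sharp Logarithmic Barrier for Annealing Strategies

Claude

*Autonomous unpublished manuscript*

## Abstract

Guided diffusion can minimize an objective over a feasible set known only through samples. The guidance strength is usually annealed by hand, up to a maximal value $B$. We ask how close to the constrained minimizer the best annealing strategy brings the output. For convex feasible sets and smooth, strongly convex objectives, we prove that the minimax error is $(\kappa G+o(1))/\log B$, where $G$ bounds the gradient at the minimizer and $\kappa$ is explicit. The optimum is attained by a capped schedule proportional to $1/(\tau\log(e/\tau))$ at noise level $\tau$. The logarithmic barrier also holds for individual quadratic problems on which the intended Boltzmann target has error $O(B^{-1/2})$. Finally, we give a necessary and sufficient condition for schedules to reach the minimizer at all. Constant, linear and exponential annealing all fail it. They converge to a common, generally suboptimal point, which we compute for quadratic objectives on a hyperplane.

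## 1 Introduction

In many design problems, the constraints are available only through examples of feasible designs. Kong et al. (2025) address this setting with DiffOPT, which targets the product of the data distribution and a Boltzmann factor for the objective $h$. Its first stage adds the drift $-\beta(\tau)\nabla h$ to a reverse diffusion, and its second stage applies Langevin corrections.

In their ablations, the first stage delivers nearly all of the final performance. They compare constant, linear and exponential annealing of $\beta$ and find little difference. They also find that raising the maximal strength eventually stops helping.

However, their concentration result concerns local minimizers of $h$ that already lie in the data support, where $\nabla h=0$. It leaves open what happens when the constraints are active. Guidance is known to sample the product distribution inexactly (Du et al., 2023), but an inexact sampler could still be a good optimizer. We therefore ask: *given a maximal strength $B$, which annealing strategy is best, and how accurate is it?*

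We make three contributions. (1) We determine the minimax error over all schedules, including its leading constant, and give a schedule that attains it. (2) We show that the lower bound persists when the schedule is tuned to a single problem. (3) We characterize the schedules that converge to the minimizer, and identify the point to which the usual strategies converge instead.

## 2 Background

**Problem definition.** Let $p$ be a data distribution on $\mathbb R^d$, $d\ge2$, with support $C$. We seek $x^\star=\arg\min_{x\in C}h(x)$. Fix $0<\mu<L$ and $G,K>0$.

**Assumption 1.** The set $C$ is convex. For all $x\in C$ and $0<r\le1$, the ball of radius $r$ around $x$ has $p$-mass at least $\exp[-K(1+|x|^2)/r]$.

**Assumption 2.** The function $h$ is $\mu$-strongly convex with $L$-Lipschitz gradient. Moreover, $|x^\star|\le K$ and $|\nabla h(x^\star)|\le G$.

The set $C$ may have corners and any intrinsic dimension. Let $\mathcal P$ be the class of pairs $(p,h)$ satisfying both assumptions. We take $K$ large enough, depending only on $d$, that Assumption 1 holds for the standard Gaussian on a coordinate hyperplane and for its truncations to centered balls of radius at least one.

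**Diffusion models.** For fixed $\gamma\ge0$, the forward process is $\mathrm dX_\tau=-\gamma X_\tau\,\mathrm d\tau+\mathrm dw_\tau$ on $[0,1]$, with $X_0\sim p$. Let $p_\tau$ be the density of $X_\tau$.

**Guided diffusion.** A *schedule* is a bounded measurable function $\beta:[0,1]\to[0,\infty)$. With the exact score, the first stage of DiffOPT is

$$
\mathrm dY=[\gamma Y+\nabla\log p_\tau(Y)-\beta(\tau)\nabla h(Y)]\,\mathrm dt+\mathrm dw_t,\qquad \tau=1-t. \tag{1}
$$

We index the state by $\tau$, so the process starts at $Y_1\sim\mathcal N(0,\mathrm{Id})$ and outputs $Y_0$. The output exists as an $L^2$ limit and belongs to $C$ (Lemma 3). Writing $\|\cdot\|_2=(\mathbb E|\cdot|^2)^{1/2}$, we define the worst-case error

$$
\mathcal E(\beta)=\sup_{(p,h)\in\mathcal P}\|Y_0-x^\star\|_2 .
$$

## 3 Main Results

We first relate guided diffusion to a penalty method. We then state the optimal error and characterize the consistent schedules.

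### 3.1 Guided Diffusion as a Penalty Method

Let $\Pi$ be the projection onto $C$. At low noise, and uniformly over schedules, (1) is close to the *penalty flow*

$$
\frac{\mathrm dx}{\mathrm dt}=-\frac{x-\Pi x}{\tau}-\beta(\tau)\nabla h(x). \tag{2}
$$

Appendix B proves this. In the logarithmic time $u=\log(e/\tau)$, with $\varepsilon=\tau\beta(\tau)$, the flow reads

$$
x'=-(x-\Pi x)-\varepsilon(u)\nabla h(x). \tag{3}
$$

This form gives the intuition for our results. An active constraint leaves the state at distance about $\varepsilon G$ from $C$, so the gradient is evaluated at the wrong place. Reducing this bias requires small $\varepsilon$, while forgetting the initial state requires large $\int\varepsilon\,\mathrm du$. The cap $\beta\le B$ leaves only about $\log B$ units of time to do both.

### 3.2 Optimal Annealing: The Logarithmic Barrier

Define

$$
c=\frac{L+\mu}{2},\qquad k=\frac{3c-\sqrt{9c^2-8\mu L}}{4},\qquad \kappa=\sqrt{\frac{c-2k}{k^3}} .
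$$

Then $\mu/2<k<2\mu/3$, and

$$
3ck-2k^2=\mu L,\qquad (c-k)(c-2k)=(L-\mu)^2/4. \tag{4}
$$

In particular, $\kappa>0$. For large $L/\mu$, we have $\kappa\sim\sqrt{27L/(16\mu^3)}$.

**Theorem 1.** *Let*

$$
\beta^\star_B(\tau)=\min\Big\{B,\ \frac{1}{k\tau\log(e/\tau)}\Big\}.
$$

*Then*

$$
\lim_{B\to\infty}\log B\cdot\inf_{\beta\le B}\mathcal E(\beta)=\lim_{B\to\infty}\log B\cdot\mathcal E(\beta_B^\star)=\kappa G .
$$

*The same holds if $\mathcal P$ is restricted to compactly supported data.*

The upper bound is proved in Appendix C and the lower bound in Appendix D. Neither the constant nor the optimal schedule depends on the dimension or on the data. Worst-case accuracy $\delta$ requires, and is achieved with, strength $B=\exp[(\kappa G+o(1))/\delta]$.

The barrier also holds problem by problem. Call a problem *coupled* if:

- $C$ is a hyperplane with unit normal $\nu$, on which $p$ has a density $e^{-\Phi}$ with $\nabla\Phi$ Lipschitz;
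- $h$ is quadratic with positive definite Hessian $A$;
- $\nabla h(x^\star)\ne0$, and $\nu$ is not an eigenvector of $A$.

The last condition holds for almost every positive definite quadratic. Each coupled problem satisfies Assumptions 1 and 2 for suitable constants.

**Theorem 2.** *Fix a coupled problem and $\delta>0$. There is $\eta>0$ such that, for all large $B$ and every schedule $\beta\le B$,*

$$
\mathbb P\big(|Y_0-x^\star|\ge\eta/\log B\big)\ge1-\delta .
$$

The proof is in Appendix D. For comparison, the target $\pi_B\propto p\,e^{-Bh}$ of a coupled problem is $(\mu B-O(1))$-strongly log-concave, with mode within $O(1/B)$ of $x^\star$. Its error is therefore $O(B^{-1/2})$. To match a given inverse temperature, guidance needs a strength exponential in its square root.

### 3.3 Consistent Annealing: An Exact Criterion

Let $R(\tau)=\int_0^\tau\beta$ be the guidance remaining at noise level $\tau$. Set $S(\tau)=e^{-R(\tau)}$ for $\tau\le1$ and $S(\tau)=0$ for $\tau>1$, and define

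$$
\Omega(\beta)=\sup_{0<\tau\le1}\,[S(\tau)-S(2\tau)] .
$$

This is small when the last units of guidance are spread over many halvings of the noise level.

**Theorem 3.** *For any sequence of schedules $\beta_n$, the following are equivalent:*

1. *$\Omega(\beta_n)\to0$.*
2. *$\mathcal E(\beta_n)\to0$.*
3. *On at least one coupled problem, the outputs converge to $x^\star$ in probability.*

The proof is in Appendix E. A sequence that violates the criterion thus fails on every coupled problem.

For example, if guidance only weakens as sampling proceeds, then $S(2\tau)\le S(\tau)^2$, and hence $\Omega\ge1/4$. The three strategies of Kong et al. (2025) also fail. They have the form $\beta=B\varphi$ with $\varphi$ continuous and $\varphi(0)>0$. At $\tau=1/(B\varphi(0))$, we get $S(\tau)-S(2\tau)\to e^{-1}-e^{-2}$. The next result identifies their limit.

**Proposition 1.** *Let $(p,h)\in\mathcal P$, and let $\varphi$ be a continuous schedule with $\varphi(0)>0$. As $B\to\infty$, the output for $\beta=B\varphi$ converges in $L^2$ to a point $x^\infty$ depending only on $C$ and $h$. If $C=\{x:\langle\nu,x\rangle=\ell\}$ with $|\nu|=1$, and $h(x)=\frac12x^\top Ax$, then*

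$$
x^\infty=\ell\int_0^\infty\phi(r)\,(A+r\,\mathrm{Id})^{-1}\nu\,\mathrm dr,\qquad \phi(r)=\exp\big[-\nu^\top\log(\mathrm{Id}+rA^{-1})\,\nu\big].
$$

The proof is in Appendix F. That the limit does not depend on $\varphi$ agrees with the reported insensitivity to the annealing strategy.

## 4 Related Work

**Optimization by guided diffusion.** Kong et al. (2025) obtain feasibility of (1) from Pidstrigach (2022). Under a technical assumption, they also show that the output density diverges at strict local minimizers of $h$ in the support. Zhang, Wang and Liu (2025) prove concentration on constrained minimizers, assuming that the guided score uniformly approximates the score of the diffused product. Guo et al. (2024) exhibit an off-subspace error for plain gradient guidance and analyze a modified guidance. In our setting the output is exactly feasible, and the error lies along the data. Distortions caused by other forms of guidance are studied by Chidambaram et al. (2024) and Dandapanthula and Boffi (2026). We know of no earlier lower bound on the optimization error of (1) over all schedules.

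**Denoising as projection.** The view of the denoiser as an approximate projection is developed by Permenter and Yuan (2024), Kharitenko et al. (2025) and Zhang et al. (2026). Lemma 1 is a variant of their estimates. Zhang et al. (2026) obtain geometric convergence for strongly convex objectives by moving the gradient step inside the denoiser. Our lower bounds show why such a change matters: retuning the schedule in (1) cannot remove the barrier.

**Slowly controlled gradient flows.** Convergence of flows such as (3) when $\varepsilon\to0$ and $\int\varepsilon=\infty$ is classical (Cabot, 2004; Attouch and Czarnecki, 2010). Weights inversely proportional to time are standard in bilevel optimization (Sabach and Shtern, 2017), and rates for related penalty methods are known (Nedić and Tatarenko, 2020). The sufficiency part of Theorem 3 follows this line of ideas. We add the reduction from (1) uniformly in the schedule, the exact constant, and converses for arbitrary schedules.

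## 5 Synthetic Example

Let $p$ be uniform on the segment from $(1,0)$ to $(0,1)$, and let $h(x)=x_1^2+mx_2^2$ with $m>0$. Appendix F shows that

$$
x^\star=\frac{(m,1)}{m+1},\qquad x^\infty=\frac{(\sqrt m,1)}{\sqrt m+1}.
$$

Infinitely strong guidance therefore solves the problem with the Hessian replaced by its square root. Asked to minimize $x_1^2+4x_2^2$, constant, linear and exponential annealing all return $(2/3,1/3)$, which minimizes $x_1^2+2x_2^2$ on the segment. The schedule $\beta_B^\star$ converges to the true answer, $(4/5,1/5)$.

## 6 Conclusion

We determined the best accuracy that annealing can give a gradient-guided diffusion with active constraints. The minimax error is asymptotic to $\kappa G/\log B$, and an explicit schedule attains it. Convergence requires spreading the final guidance over unboundedly many noise scales. The usual strategies do not do this, and their bias survives at infinite strength.

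# Appendix

## A Limitations and Future Work

(i) *Model.* We use exact scores, continuous time and deterministic schedules. The barrier concerns guidance strength rather than running time, and it does not apply to a subsequent Langevin stage. (ii) *Convexity.* The minimax lower bound holds for any class containing $\mathcal P$, but the upper bound uses convexity. We do not determine the optimal constant on curved manifolds.

## B Reduction to the Penalty Flow

Throughout, $M$ denotes a constant that may change between lines and never depends on the schedule. Unless a particular problem is fixed, it is uniform over $\mathcal P$. Expressions in $\gamma$ are read as limits when $\gamma=0$.

Put $g=\nabla h(x^\star)$. We use that $\mathrm{Id}-\Pi$ is monotone and that $\langle g,x-x^\star\rangle\ge0$ for $x\in C$. Strong convexity also gives, for all $x$,

$$
2\langle x-x^\star,\nabla h(x)\rangle\ge\mu\big(|x-x^\star|^2-G^2/\mu^2\big). \tag{5}
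$$

**Lemma 1.** *We have $\mathbb E[\,|X_0|\mid X_\tau=x]\le M(1+|x|)$, and*

$$
\gamma x+\nabla\log p_\tau(x)=-\frac{x-\Pi x}{\tau}+\xi_\tau(x),\qquad|\xi_\tau(x)|\le M(1+|x|)\tau^{-3/4}.
$$

*Proof.* Put $\tilde x=e^{\gamma\tau}x$, $s=(e^{2\gamma\tau}-1)/(2\gamma)$, $q=\Pi\tilde x$ and $D=|\tilde x-q|$. Both $|q|$ and $D$ are at most $M(1+|x|)$. The law of $X_0$ given $X_\tau=x$ is

$$
Q(\mathrm dy)=Z^{-1}e^{-|y-\tilde x|^2/2s}\,p(\mathrm dy).
$$

Apply Jensen's inequality, and then Assumption 1 to the ball of radius $r$ around $q$:

$$
\mathbb E_Q|y-\tilde x|^2\le-2s\log Z\le(D+r)^2+2sK(1+|q|^2)/r .
$$

For $y\in C$, convexity gives $|y-\tilde x|^2\ge D^2+|y-q|^2$. Taking $r=\sqrt\tau$ yields

$$
\mathbb E_Q|y-q|^2\le M(1+|x|)^2\sqrt\tau .
$$

This proves the first claim. It also gives $|\mathbb E_Qy-\Pi x|\le M(1+|x|)\tau^{1/4}$, since $|q-\Pi x|\le M\tau|x|$. Tweedie's formula gives

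$$
\gamma x+\nabla\log p_\tau(x)=\frac{\gamma}{\sinh\gamma\tau}\,\mathbb E_Qy-\omega(\tau)x,\qquad\omega(\tau)=\gamma\coth\gamma\tau . \tag{6}
$$

Both coefficients equal $1/\tau+O(\tau)$, which proves the second claim. ∎

Away from $\tau=0$, the drift of (1) is thus locally Lipschitz with linear growth. Hence (1) has a unique solution there, with finite moments.

**Lemma 2.** *Let $(x_\tau)_{0<\tau\le\theta}$ solve (2). Set $N=\max\{|x_\theta-x^\star|,G/\mu\}$ and $D_\tau=\mathrm{dist}(x_\tau,C)$. Then $|x_\tau-x^\star|\le N$, and for $\tau\le\tau'\le\theta$,*

$$
D_\tau\le\frac{\tau}{\tau'}N+(G+LN)\int_\tau^{\tau'}\frac\tau s\,\beta(s)\,\mathrm ds. \tag{7}
$$

*The limit $x_0$ exists and lies in $C$.*

*Proof.* The first bound follows from (5) and monotonicity. It implies $|\nabla h(x_\tau)|\le G+LN$. Hence $\mathrm dD/\mathrm dt\le-D/\tau+\beta(G+LN)$ almost everywhere, which integrates to (7). Since $\beta$ is bounded, $D_\tau/\tau=O(\log(1/\tau))$ as $\tau\to0$. The velocity is therefore integrable, and $D_\tau\to0$. ∎

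**Lemma 3.** *We have $\sup_\tau\|Y_\tau\|_2\le M$. The limit $Y_0$ exists in $L^2$ and lies in $C$. If $x$ solves (2) from $x_\theta=Y_\theta$, then*

$$
\|Y_0-x_0\|_2\le M\theta^{1/4}.
$$

*Proof.* Let $f=\mathbb E|Y-x^\star|^2$. Itô's formula, Lemma 1 and (5) give

$$
\frac{\mathrm df}{\mathrm dt}\le M\tau^{-3/4}(1+f)-\mu\beta\,(f-G^2/\mu^2).
$$

Grönwall's inequality, applied to $\max\{f,G^2/\mu^2\}$, proves the moment bound. Since $\mathrm{Id}-\Pi$ and $\nabla h$ are monotone,

$$
\frac{\mathrm d}{\mathrm dt}\|Y-x\|_2^2\le M\tau^{-3/4}\|Y-x\|_2+d .
$$

Thus $\Delta=\sup_{0<\tau\le\theta}\|Y_\tau-x_\tau\|_2$, which is finite, satisfies $\Delta^2\le M\theta^{1/4}\Delta+d\theta$. This gives $\Delta\le M\theta^{1/4}$. By Lemma 2 and dominated convergence, $x_\tau$ converges in $L^2$ to a point of $C$. As $\theta$ is arbitrary, so does $Y_\tau$. ∎

## C Error of the Optimal Schedule

We prove that $\mathcal E(\beta_B^\star)\le(\kappa G+o(1))/\log B$. For large $B$, define $U>1$ by $kBUe^{1-U}=1$, so that $U\sim\log B$. In (3), the schedule is

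$$
\varepsilon(u)=\frac1{ku}\quad(u\le U),\qquad\varepsilon(u)=\varepsilon(U)\,e^{U-u}\quad(u\ge U).
$$

Start the flow from $Y_\theta$ at $\theta=U^{-8}$, that is, at $u_0=1+8\log U$. By Lemma 3, replacing $Y_0$ with the endpoint of the flow costs at most $MU^{-2}$. The flow commutes with translations, so we take $x^\star=0$.

**Step 1: Before the cap.** The gradient of $h-\frac c2|\cdot|^2$ is $\frac{L-\mu}2$-Lipschitz. Hence

$$
\nabla h(x)=g+cx+\rho(x),\qquad|\rho(x)|\le\tfrac{L-\mu}2|x| .
$$

Define $v=x+\varepsilon g$ and $\Delta=v-\Pi x$. Since $\varepsilon'=-k\varepsilon^2$,

$$
v'=-\Delta-c\varepsilon v-\varepsilon\rho(x)+(c-k)\varepsilon^2g .
$$

By (4) and Young's inequality,

$$
-2\langle v,\rho(x)\rangle\le(c-k)|v|^2+(c-2k)|v-\varepsilon g|^2 .
$$

Combining these gives

$$
(|v|^2)'\le-3k\varepsilon|v|^2+(c-2k)G^2\varepsilon^3+\big[-2\langle v,\Delta\rangle+2k\varepsilon^2\langle g,v\rangle\big].
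$$

Since $0\in C$, we have $\langle\Pi x,x-\Pi x\rangle\ge0$. Thus $\langle v,\Delta\rangle\ge|\Delta|^2+\varepsilon\langle g,\Pi x\rangle$, and the bracket is at most

$$
-2|\Delta|^2+2k\varepsilon^2G|\Delta|-2\varepsilon(1-k\varepsilon)\langle g,\Pi x\rangle\le\tfrac12k^2G^2\varepsilon^4 .
$$

Here we used $k\varepsilon\le1$ and $\langle g,\Pi x\rangle\ge0$. Substituting $\varepsilon=1/(ku)$ gives

$$
(u^3|v|^2)'\le\kappa^2G^2+\frac{G^2}{2k^2u}.
$$

Integrate from $u_0$ to $U$ and use $\|v(u_0)\|_2\le M$:

$$
U^2\|v(U)\|_2^2\le\kappa^2G^2+M(\log U)^3/U. \tag{8}
$$

**Step 2: After the cap.** For $u\ge U$, let $\bar x(u)=-(1+u-U)\varepsilon(u)g$. This is a nonnegative multiple of $-g$, so optimality gives $\Pi\bar x=0$. Direct differentiation shows that

$$
\bar x'=-(\bar x-\Pi\bar x)-\varepsilon g .
$$

Also, $|\bar x|\le\varepsilon(U)G$ and $\bar x(\infty)=0$. By monotonicity,

$$
|x-\bar x|'\le\varepsilon\,|\nabla h(\bar x)-g|\le LG\,\varepsilon(U)\varepsilon(u).
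$$

Since $x(U)-\bar x(U)=v(U)$, the endpoint of the flow has norm at most $|v(U)|+LG\varepsilon(U)^2$. Together with (8), this proves the upper bound, uniformly over $\mathcal P$. ∎

## D Lower Bounds

### D.1 A Gaussian Reference Process

Fix a coupled problem. Choose orthonormal coordinates $(y,z)\in\mathbb R^{d-1}\times\mathbb R$ centered at $x^\star$, with $C=\{z=0\}$. After diagonalizing the tangential block of $A$ and choosing signs,

$$
h=h(x^\star)+\frac12\sum_i\alpha_iy_i^2-z\sum_ib_iy_i+\frac a2z^2-G_0z,
$$

where $\alpha_i,a,G_0>0$ and $b_i\ge0$. Since $\nu$ is not an eigenvector, we may assume $b_1>0$. Write $\alpha=\alpha_1$.

The *reference process* is (1), run in these coordinates with standard Gaussian data on $\{z=0\}$:

$$
\begin{aligned}
\mathrm dy_i&=[-\lambda y_i-\beta(\alpha_iy_i-b_iz)]\,\mathrm dt+\mathrm dw^i,\\
\mathrm dz&=[-\omega z+\beta(G_0+\textstyle\sum_ib_iy_i-az)]\,\mathrm dt+\mathrm dw^d .
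\end{aligned}
$$

Here $\omega$ is as in (6). The coefficient $\lambda(\tau)$ is the reciprocal variance of a tangential coordinate of $X_\tau$, minus $\gamma$, and is bounded. The first coordinate $F$ of the output is Gaussian. Define

$$
V(\beta)=\|F\|_2,\qquad\Lambda(\tau)=\int_0^\tau\lambda,\qquad\zeta(\tau)=G_0\int_\tau^1\beta(s)\,e^{-\int_\tau^s(\omega+a\beta)}\,\mathrm ds .
$$

The drift matrix has nonnegative off-diagonal entries. Its propagator therefore dominates, entrywise, the propagator of its diagonal part. The initial mean is zero, so all means stay nonnegative and $\mathbb Ez_\tau\ge\zeta(\tau)$. Variation of constants gives

$$
\mathbb EF\ge b_1\int_0^1e^{-\Lambda-\alpha R}\beta\zeta\,\mathrm d\tau,\qquad\mathrm{Var}\,F\ge\int_0^1e^{-2\Lambda-2\alpha R}\,\mathrm d\tau. \tag{9}
$$

The variance bound implies

$$
V(\beta_n)\to0\quad\Longrightarrow\quad R_n(\tau)\to\infty\ \text{ for every }\tau>0. \tag{10}
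$$

**Proposition 2.** $\displaystyle\liminf_{B\to\infty}\ \log B\cdot\inf_{\beta\le B}V(\beta)\ge\frac{4G_0b_1}{\alpha^2}$.

*Proof.* Take $B_n\to\infty$ and $\beta_n\le B_n$ attaining the lower limit. We may assume it is finite, so that $V(\beta_n)\to0$. We mostly suppress the index $n$.

Fix a $C^1$ function $\psi$, supported in some $[r_1,r_2]\subset(0,\infty)$, with $0\le\psi(r)\le e^{-\alpha r/2}$. Constants in this proof may depend on $\psi$. By (10), there are $\tau_n\to0$ with $R(\tau_n)=r_2+1$. Set

$$
I=\int_0^{\tau_n}e^{-\alpha R}\beta\zeta\,\mathrm d\tau,\qquad J=\int_0^{\tau_n}\beta\zeta\,\mathrm d\tau\le MI .
$$

By (9), $V\ge(1-o(1))b_1I$. In particular, $I$ and $J$ tend to zero. With a dot denoting $\mathrm d/\mathrm d\tau$, the definition of $\zeta$ gives

$$
G_0\beta=\omega\zeta+a\beta\zeta-\dot\zeta. \tag{11}
$$

We first bound $\zeta$. Suppose $R(\tau)\le r_2$. Then $\int_\tau^{\tau_n}\beta\ge1$, so $\zeta(s)\le J$ for some $s\in[\tau,\tau_n]$. By (11), $\frac{\mathrm d}{\mathrm d\tau}\zeta^2\ge-2G_0\beta\zeta$. Hence

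$$
\sup_{\{\tau:\,R(\tau)\le r_2\}}\zeta(\tau)^2\le J^2+2G_0J\longrightarrow0. \tag{12}
$$

In the $\tau$-integrals below, $\psi$ and $\psi'$ are evaluated at $R(\tau)$. They vanish outside $[r_1/B,\tau_n]$, because $R(\tau)\le B\tau$. Multiply (11) by $\psi$ and integrate by parts:

$$
\int\psi\,\omega\zeta\,\mathrm d\tau=G_0\int\psi(r)\,\mathrm dr-\int(\psi'+a\psi)\beta\zeta\,\mathrm d\tau=G_0\int\psi(r)\,\mathrm dr+o(1).
$$

Next multiply (11) by $\psi^2\zeta$, integrate by parts, and use (12):

$$
\int\psi^2\omega\zeta^2\,\mathrm d\tau=G_0\int\psi^2\beta\zeta\,\mathrm d\tau-\int(\psi\psi'+a\psi^2)\beta\zeta^2\,\mathrm d\tau\le(G_0+o(1))\,I .
$$

Since $\int_{r_1/B}^1\omega=\log B+O(1)$, the Cauchy–Schwarz inequality yields

$$
\Big(G_0\int\psi(r)\,\mathrm dr+o(1)\Big)^2\le(\log B+O(1))\,(G_0+o(1))\,I .
$$

Thus $\liminf V\log B\ge b_1G_0(\int\psi)^2$. The supremum of $\int\psi$ over admissible $\psi$ is $2/\alpha$. ∎

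### D.2 Lower Bound in Theorem 1

Take $x^\star=0$, standard Gaussian data on $\{z=0\}$, and

$$
G_0=G,\qquad\alpha_1=2k,\qquad a=2c-2k,\qquad b_1=\sqrt{k(c-2k)} .
$$

For $i>1$, set $\alpha_i=\mu$ and $b_i=0$. By (4), the $(y_1,z)$ block of the Hessian has trace $\mu+L$ and determinant $\mu L$. So this coupled problem lies in $\mathcal P$, and (1) is exactly its reference process. Since $4b_1/\alpha_1^2=\kappa$, Proposition 2 gives the lower bound.

For compact supports, condition the data on $|y|\le N$. This changes the drift by

$$
\nabla_x\log\mathbb P(|X_0|\le N\mid X_\tau=x),
$$

computed under the Gaussian data. The conditional law on the hyperplane is Gaussian, with mean $O(|x|)$ and variance comparable to $\tau$. By Gaussian tail bounds, the change tends to zero as $N\to\infty$, uniformly over $\tau\in(0,1]$ and bounded $x$.

Let $\Psi(x)=1+(|x|^2-G^2/\mu^2)_+^3$. By (5) and Itô's formula, $e^{-Mt}\Psi(Y)$ is a supermartingale for the reference process. Hence $\sup_\tau|Y_\tau|$ is tight, uniformly in $\beta$. Apply Girsanov's theorem up to the exit time from a large ball, followed by Pinsker's inequality. The two output laws are then within total variation distance $\eta_N\to0$, uniformly in $\beta$.

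Since $\mathbb EF^4\le3V^4$, a maximal coupling shows that the truncated problem has mean squared error at least $(1-\sqrt{3\eta_N})V(\beta)^2$. Letting $N\to\infty$ completes the proof. ∎

### D.3 Proof of Theorem 2

Theorem 2 follows from Proposition 2 and the next lemma.

**Lemma 4.** *For each coupled problem and $\delta>0$, there is $\eta>0$ such that every schedule satisfies*

$$
\mathbb P\big(|Y_0-x^\star|\le\eta V(\beta)\big)\le\delta .
$$

*Proof.* We compare (1) with the reference process. By (6), the unguided normal drift of (1) is $-\omega z+O(\tau)$. Integration by parts shows that the tangential score equals

$$
-e^{\gamma\tau}\,\mathbb E[\nabla\Phi(X_0)\mid X_\tau=x],
$$

which has norm at most $M(1+|x|)$ by Lemma 1. The guidance terms coincide. Thus the two drifts differ by at most $M(1+|x|)$.

The initial laws have relative entropy $|x^\star|^2/2$. Girsanov's theorem on $[\tau,1]$ and the moment bound of Lemma 3 then bound the relative entropy of the path laws by $M$, uniformly in $\tau$ and $\beta$. By lower semicontinuity, the output laws satisfy $\mathrm{KL}(P\,\|\,P^{\rm ref})\le M$. By data processing, every event $E$ satisfies

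$$
P(E)\,\log\frac1{P^{\rm ref}(E)}\le M+\log2. \tag{13}
$$

The density of $F$ is at most $1/V$ on $[-V/4,V/4]$. This is immediate if its standard deviation is at least $V/2$. Otherwise $|\mathbb EF|\ge3V/4$, and a Gaussian density at distance $r$ from its mean is at most $1/(r\sqrt{2\pi e})$.

So for $\eta\le1/4$, the event $E=\{|x-x^\star|\le\eta V\}$ has $P^{\rm ref}(E)\le2\eta$. Take $\eta$ small in (13). ∎

## E Proof of Theorem 3

**(1) implies (2).** Telescoping gives $S(\tau)-S(2^j\tau)\le j\,\Omega(\beta)$. Hence $R_n(\tau)\to\infty$ for every $\tau>0$. Fix $r>0$ and an integer $j\ge1$, and choose $\tau_n\to0$ with $R_n(\tau_n)=r$. For large $n$ and all $\tau\le\tau_n$,

$$
R_n(2^j\tau)-R_n(\tau)\le\eta_n:=-\log\big(1-je^r\Omega(\beta_n)\big)\longrightarrow0 .
$$

Start the flow from $Y_\theta$ at $\theta=2^j\tau_n$. Applying (7) with $\tau'=2^j\tau$ gives

$$
D_\tau\le\bar D:=2^{-j}N+(G+LN)\eta_n\qquad(\tau\le\tau_n).
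$$

Optimality gives $\langle g,x_\tau-x^\star\rangle\ge-GD_\tau$. On this interval, therefore,

$$
\frac{\mathrm d}{\mathrm dt}|x-x^\star|^2\le-2\beta_n\big(\mu|x-x^\star|^2-G\bar D\big).
$$

It follows that $|x_0-x^\star|^2\le e^{-2\mu r}N^2+G\bar D/\mu$. By Lemma 3, $\mathbb EN^2\le M$ and

$$
\limsup_n\mathcal E(\beta_n)^2\le M(e^{-2\mu r}+2^{-j}).
$$

Now let $r,j\to\infty$.

**(2) implies (3).** The class $\mathcal P$ contains the coupled problem of Appendix D.2.

**(3) implies (1).** Lemma 4 gives $V(\beta_n)\to0$. Suppose that $S_n(\tau_n)-S_n(2\tau_n)\ge\delta>0$ along a subsequence. Then $R_n(\tau_n)\le\log(1/\delta)$, so $\tau_n\to0$ by (10). Since $e^{-r}$ is 1-Lipschitz for $r\ge0$, for large $n$ there is $\tau_n'\le2\tau_n$ with $R_n(\tau_n')-R_n(\tau_n)=\delta$.

We have $\exp(-\int_{\tau_n}^{2\tau_n}\omega)\to1/2$. For large $n$ and $\tau\in[\tau_n,\tau_n']$, this gives

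$$
\zeta(\tau)\ge\tfrac13G_0e^{-a\delta}\big(R_n(\tau_n')-R_n(\tau)\big).
$$

Hence $\int_{\tau_n}^{\tau_n'}\beta_n\zeta\ge G_0e^{-a\delta}\delta^2/6$. On the same interval, $R_n\le\delta+\log(1/\delta)$. By (9), $\mathbb EF$ stays bounded away from zero, a contradiction. ∎

## F End Point of the Usual Annealing Strategies

**Proof of Proposition 1.** Consider the penalty flow with $\beta\equiv1$ on the whole half-line:

$$
\frac{\mathrm d\chi}{\mathrm ds}=\frac{\chi-\Pi\chi}{s}+\nabla h(\chi),\qquad s>0. \tag{14}
$$

As $s$ decreases, any two solutions contract at rate $\mu$. By the argument of Lemma 2, the solution with $\chi(n)=x^\star$ stays within $G/\mu$ of $x^\star$ for $s\le n$. These solutions therefore converge, as $n\to\infty$, to a bounded solution $\chi$. It is the only bounded solution, by contraction. Set $x^\infty=\chi(0)$, which exists as in Lemma 2.

After rescaling $B$, assume $\varphi(0)=1$. Choose $\theta$ with $\eta:=\sup_{[0,\theta]}|\varphi-1|\le1/2$. Let $x$ solve (2) from $Y_\theta$ with $\beta=B\varphi$. The curve $\chi(B\tau)$ solves (2) with $\beta\equiv B$, so

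$$
\frac{\mathrm d}{\mathrm dt}|x_\tau-\chi(B\tau)|\le-\frac{\mu B}2|x_\tau-\chi(B\tau)|+MB\eta .
$$

With Lemma 3, this gives

$$
\|Y_0-x^\infty\|_2\le M\big(e^{-\mu B\theta/2}+\eta+\theta^{1/4}\big).
$$

Let $B\to\infty$ and then $\theta\to0$.

In the quadratic case, define

$$
\chi(s)=\ell\int_0^\infty e^{-sr}\phi(r)(A+r\,\mathrm{Id})^{-1}\nu\,\mathrm dr. \tag{15}
$$

This is bounded because $\phi(r)=O(1/r)$ at infinity. We have $\phi(0)=1$ and $\phi'=-\phi\,\nu^\top(A+r\,\mathrm{Id})^{-1}\nu$. Integration by parts gives

$$
\frac{\chi-\Pi\chi}{s}=\frac{\langle\nu,\chi\rangle-\ell}{s}\,\nu=-\ell\,\nu\int_0^\infty e^{-sr}\phi(r)\,\mathrm dr=\frac{\mathrm d\chi}{\mathrm ds}-A\chi .
$$

So (15) is the bounded solution of (14). Letting $s\to0$ gives the formula. ∎

**The example of Section 5.** First replace the segment by the line $x_1+x_2=1$. Then $\nu=(1,1)/\sqrt2$, $\ell=1/\sqrt2$ and $A=\mathrm{diag}(A_1,A_2)$, with $A_2/A_1=m$. Proposition 1 gives

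$$
x_1^\infty=\frac{\sqrt{A_1A_2}}2\int_0^\infty\frac{\mathrm dr}{(A_1+r)^{3/2}(A_2+r)^{1/2}}=\frac{\sqrt{A_2}}{\sqrt{A_1}+\sqrt{A_2}},
$$

and symmetrically for $x_2^\infty$. By (15), $0\le\chi_i(s)\le x_i^\infty\le1$. The projection of $\chi(s)$ onto the line therefore lies in the segment for every $s$. Hence $\chi$ also solves (14) for the segment, and the limit is the same.
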